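\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\tO}{\tilde{O}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\Query}{\mathrm{Query}}
\newcommand{\AllQuery}{\mathrm{AllQuery}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Subcube Heavy Hitters from One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stream of records with $d$ attributes has exponentially many projections, and we may not know which of them matter until the stream has passed. The subcube heavy hitters problem asks for a small summary that identifies, for any $k$ attributes, the joint values that occur in at least a $\gamma$ fraction of the records.

Kveton, Muthukrishnan, Vu and Xian solved this problem for streams close to a Naive Bayes model with $\ell$ observed classes. Their algorithm makes two passes, uses $\tO(\ell d/\gamma)$ space, and lists the heavy hitters of a subcube in $O(\ell(k/\gamma)^2)$ time.

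We give a short, self-contained proof of their theorem. It rests on one inequality: a product of Misra--Gries estimates, each made with $s$ counters, has error at most $1/s$ regardless of the number of factors. There is then no need to select candidates and recount them. The resulting algorithm is deterministic, makes a single pass in the same space, and lists the heavy hitters in $O(\ell k/\gamma)$ time.
\end{abstract}

\section{Introduction}

This paper concerns frequent combinations of values in a stream with many attributes. A web log, for example, records a city, a browser, a page and much else for each visit. An analyst later picks some of these attributes and asks which combinations were common. The goal is to answer from a summary whose size is only linear in the number of attributes.

\paragraph{Subcube heavy hitter problems.}
We use the definitions of Kveton, Muthukrishnan, Vu and Xian~\cite{KMVX}. The input is a stream of $m$ items from $[n]^d$ and a threshold $0<\gamma\le 1$. A set $T=\{T_1,\ldots,T_k\}\subseteq[d]$ of $k$ coordinates is called a {\em subcube}. For $v\in[n]^k$, let $f_T(v)$ be the fraction of items that have value $v_i$ in coordinate $T_i$ for every $i$. After the stream ends, two kinds of queries arrive.
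\begin{itemize}
\item $\Query(T,v)$ must be answered YES when $f_T(v)\ge\gamma$ and NO when $f_T(v)<\gamma/4$. In between, both answers are allowed.
\item $\AllQuery(T)$ must list exactly those $v$ for which the algorithm answers YES to $\Query(T,v)$.
\end{itemize}
All answers should be correct simultaneously with probability at least $3/4$; ours are always correct. The notation $\tO(\cdot)$ hides polylogarithmic factors, and a word has logarithmically many bits.

\paragraph{Related works.}
For arbitrary streams, sampling solves the problem in $\tO(kd/\gamma)$ space~\cite{KMVX}. See Liberty et al.~\cite{LMTU} for lower bounds, and Cormode et al.~\cite{CDW} for other statistics of projections chosen after the stream. The main theorem of~\cite{KMVX}, their Theorem~4.3, removes the factor $k$ when the coordinates are nearly independent given an observed class in $[\ell]$. It gives a two-pass algorithm with $\tO(\ell d/\gamma)$ space, $\tO(\ell k)$ time for $\Query$, and $O(\ell(k/\gamma)^2)$ time for $\AllQuery$. We know of no other proof of this theorem.

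The idea of multiplying sketched frequencies is not new. Kveton et al.~\cite{GMS} analyze an estimator of this kind for tree models, which they credit to Matusevych et al.~\cite{MSA}. Their error bound accumulates over the factors, so their space bound is quadratic in the dimension. A one-pass product of Count-Min estimates also appears in the experiments of~\cite{KMVX}, as a heuristic without a guarantee.

We use the counters of Misra and Gries~\cite{MG}. Bose et al.~\cite{BKMT} showed that $s$ such counters estimate a frequency ratio $a$ to within $(1-a)/s$, and Berinde et al.~\cite{BCIS} proved more general bounds of this type. We reprove the bound of Bose et al.\ below. Our listing procedure extends heavy prefixes one coordinate at a time. We take this idea from~\cite{KMVX}; it is also the pruning principle of Apriori~\cite{AS}.

\paragraph{Our contributions.}
The proof in~\cite{KMVX} evaluates the Naive Bayes formula exactly on a restricted set of values. It calls a heavy hitters algorithm to select candidates, and recounts them in a second pass. A marginalization lemma and its corollary show that no needed value was missed, and a case analysis shows that the answers are correct. The model assumption is then used a second time, to bound the number of prefixes examined by $\AllQuery$.

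We instead substitute the counter values directly into the formula. Our observation is that the factor $1-a$ in the bound of Bose et al.\ makes the usual error expansion of a product telescope (Lemma~\ref{lem:product}). This simplifies the argument in two ways.
\begin{itemize}
\item One inequality covers every joint value, stored or not. The candidate sets, the second pass, the marginalization lemma and the case analysis all disappear. The proof of the inequality takes a few lines, including the analysis of the counters themselves, and the model assumption is used only once.
\item Each class is treated on its own, as a product of one-dimensional summaries. Hence the same proof also gives the faster listing time for nearly independent coordinates, which is a separate theorem with its own counting argument in~\cite{KMVX}.
\end{itemize}
The conclusion is also stronger: one pass suffices, and $\AllQuery$ takes $O(\ell k/\gamma)$ time. No cited result is assumed in the proofs.

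\section{The Counting Algorithm}\label{sec:counting}

In this section we recall the Misra--Gries summary of a one-dimensional stream and show that its estimates can be multiplied safely.

\paragraph{Algorithm details.}
Fix an integer $s\ge1$. The {\em summary} is a multiset, initially empty, stored as (value, count) pairs. Insert each arriving item, and whenever $s+1$ distinct values are present, delete one copy of each. Thus at most $s$ pairs remain after every step. The {\em estimate} of a value is its final count (zero if absent) divided by the length of the stream.

\begin{lemma}\label{lem:product}
Take $k$ nonempty streams and fix a value for each. Let $a_j$ be the fraction of the $j$th stream equal to its fixed value, and let $b_j$ be the estimate of that value in the summary of that stream. Then
\[
0\le a_1\cdots a_k-b_1\cdots b_k\le 1/s .
\]
\end{lemma}

\begin{proof}
In the $j$th stream, each deleted copy of the fixed value is deleted together with $s$ items of other values. Items of other values form a $1-a_j$ fraction of the stream, and none is deleted twice. Hence $0\le a_j-b_j\le(1-a_j)/s$. Changing one factor at a time,
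\[
0\le\prod_{j=1}^k a_j-\prod_{j=1}^k b_j
=\sum_{j=1}^k a_1\cdots a_{j-1}(a_j-b_j)\,b_{j+1}\cdots b_k
\le\frac1s\sum_{j=1}^k a_1\cdots a_{j-1}(1-a_j).
\]
The last sum telescopes to $1-a_1\cdots a_k\le 1$.
\end{proof}

The more familiar guarantee $a_j-b_j\le1/s$ would not suffice here. It permits $a_j=1$ and $b_j=1-1/s$ for all $j$, in which case the error of the product tends to $1$ as $k$ grows.

\section{The Naive Bayes Assumption}\label{sec:bayes}

\paragraph{The Naive Bayes assumption.}
Each item now arrives with a class $z\in[\ell]$. Classes that never occur are ignored. Let $p_z$ be the fraction of items in class $z$, and let $f_i(x\mid z)$ be the fraction of those items whose $i$th coordinate is $x$. The hypothesis is the same as in~\cite{KMVX}.

\begin{tcolorbox}
For some $\alpha\le\gamma/10$, every subcube $T$ and every $v\in[n]^{|T|}$ satisfy
\[
|f_T(v)-q_T(v)|<\alpha,
\qquad\text{where}\qquad
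q_T(v):=\sum_z p_z\prod_{i=1}^{|T|}f_{T_i}(v_i\mid z).
\]
\end{tcolorbox}

\paragraph{Algorithm details.}
Set $s=\lceil10/\gamma\rceil$. We evaluate $q_T(v)$ with estimates in place of the conditional frequencies. Products below $1/s$ are omitted, so that all remaining terms can be listed quickly.

\begin{tcolorbox}
\begin{enumerate}
\item In one pass, count the items of each class. For each class $z$ and coordinate $i$, keep a summary of the $i$th coordinates of the items of class $z$. Denote its estimates by $\fhat_i(x\mid z)$.
\item On $\Query(T,v)$, compute the weights $w_z(v):=\prod_i\fhat_{T_i}(v_i\mid z)$ and the sum
\begin{equation}\label{eq:estimate}
\fhat_T(v):=\sum_{z\,:\,w_z(v)\ge1/s}p_z\,w_z(v).
\end{equation}
Answer YES exactly when $\fhat_T(v)\ge\gamma/2$.
\end{enumerate}
\end{tcolorbox}

Each summary is kept in a balanced search tree. When the pass ends, we also list its values by decreasing count, and we number the at most $\ell s$ distinct values stored for each coordinate consecutively, for use in radix sort.

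\begin{theorem}\label{thm:main}
Under the Naive Bayes assumption, this deterministic one-pass algorithm solves subcube heavy hitters in $O(\ell d/\gamma)$ words of space. For a subcube $T$ of any dimension $k$, it answers $\Query(T,v)$ in $\tO(\ell k)$ time and $\AllQuery(T)$ in $O(\ell k/\gamma)$ time.
\end{theorem}

\begin{proof}
There are $\ell d$ summaries of $O(s)$ words each, and $\Query(T,v)$ makes $\ell k$ lookups. This gives the space bound and the first time bound.

By Lemma~\ref{lem:product}, $w_z(v)$ underestimates $\prod_i f_{T_i}(v_i\mid z)$ by at most $1/s$. Omitting a small weight loses at most another $1/s$. Averaging over the classes gives
\[
0\le q_T(v)-\fhat_T(v)\le 2/s\le\gamma/5 .
\]
By the assumption, $f_T(v)\ge\gamma$ therefore implies $\fhat_T(v)>0.7\gamma$, while $f_T(v)<\gamma/4$ implies $\fhat_T(v)<0.35\gamma$. So every answer to $\Query$ is correct.

For $\AllQuery(T)$, fix a class $z$. Give a prefix $u\in[n]^j$, where $0\le j\le k$, the weight $\prod_{i\le j}\fhat_{T_i}(u_i\mid z)$. The estimates in a summary sum to at most $1$. Hence extending a prefix never increases its weight, and the weights of all prefixes of a given length sum to at most $1$. The prefixes of weight at least $1/s$ thus form a tree, rooted at the empty prefix, with at most $s$ nodes per level. To find the children of a node, try the values of the next summary by decreasing count and stop at the first failure. There is at most one failure per node, so in $O(ks)$ time we build the tree and write down $(v,\,p_zw_z(v))$ for each node $v$ at depth $k$.

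Over all classes, these at most $\ell s$ pairs are exactly the terms of the sums~\eqref{eq:estimate}. Group them by $v$ with a radix sort, which takes $k$ rounds of $O(\ell s)$ time, and output each $v$ whose total is at least $\gamma/2$. This lists precisely the YES values, in $O(\ell ks)=O(\ell k/\gamma)$ time and working space.
\end{proof}

As in~\cite{KMVX}, we have counted each arithmetic operation as one step. Words of logarithmic length are in fact enough. In both query procedures, round the weight down to a multiple of $1/(ks)$ after each factor. The listing argument is unchanged, since rounding down preserves order and never increases a weight. Each $w_z(v)$ loses at most a further $1/s$, so $f_T(v)\ge\gamma$ still implies $\fhat_T(v)>0.6\gamma$.

\paragraph{The near-independence assumption.}
Placing all items in one class gives Theorem~3.3 of~\cite{KMVX}, again with one pass in place of two.

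\begin{corollary}
Suppose that $|f_T(v)-\prod_i f_{\{T_i\}}(v_i)|<\gamma/10$ for all $T$ and $v$. Then subcube heavy hitters can be solved deterministically in one pass and $O(d/\gamma)$ words, with $\tO(k)$ time for $\Query$ and $O(k/\gamma)$ time for $\AllQuery$.
\end{corollary}

\begin{proof}
This is Theorem~\ref{thm:main} with $\ell=1$ and $p_1=1$.
\end{proof}

\section{Concluding Remarks}

A long product of frequencies can be large only if most of its factors are close to $1$, and that is where the Misra--Gries guarantee is strongest. This is why subcube heavy hitters can be found without exact counts. The argument suggests two questions.
\begin{itemize}
\item Is there an analogue of Lemma~\ref{lem:product} for tree models with large alphabets, where the conditional frequencies are ratios of two estimated quantities?
\item Our summaries are indexed by the observed class. Can comparable bounds be obtained when the class is hidden, a case also raised in~\cite{KMVX}?
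\end{itemize}

\begin{thebibliography}{9}

\bibitem{AS}
R.~Agrawal and R.~Srikant.
Fast algorithms for mining association rules in large databases.
In {\em VLDB}, 1994.

\bibitem{BCIS}
R.~Berinde, G.~Cormode, P.~Indyk, and M.~J. Strauss.
Space-optimal heavy hitters with strong error bounds.
{\em ACM Transactions on Database Systems}, 35(4), 2010.

\bibitem{BKMT}
P.~Bose, E.~Kranakis, P.~Morin, and Y.~Tang.
Bounds for frequency estimation of packet streams.
In {\em SIROCCO}, 2003.

\bibitem{CDW}
G.~Cormode, C.~Dickens, and D.~P. Woodruff.
Subspace exploration: Bounds on projected frequency estimation.
In {\em PODS}, 2021. arXiv:2101.07546.

\bibitem{GMS}
B.~Kveton, H.~Bui, M.~Ghavamzadeh, G.~Theocharous, S.~Muthukrishnan, and S.~Sun.
Graphical model sketch.
In {\em ECML PKDD}, 2016. arXiv:1602.03105.

\bibitem{KMVX}
B.~Kveton, S.~Muthukrishnan, H.~T. Vu, and Y.~Xian.
Finding subcube heavy hitters in analytics data streams.
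In {\em WWW}, pages 1705--1714, 2018. arXiv:1708.05159. Theorem numbers refer to the arXiv version.

\bibitem{LMTU}
E.~Liberty, M.~Mitzenmacher, J.~Thaler, and J.~Ullman.
Space lower bounds for itemset frequency sketches.
In {\em PODS}, 2016.

\bibitem{MSA}
S.~Matusevych, A.~Smola, and A.~Ahmed.
Hokusai: Sketching streams in real time.
In {\em UAI}, 2012.

\bibitem{MG}
J.~Misra and D.~Gries.
Finding repeated elements.
{\em Science of Computer Programming}, 2(2):143--152, 1982.

\end{thebibliography}

\end{document}
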